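# The Approximability of International Kidney Exchange with Country-Specific Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an international kidney exchange programme, a tuple $\Gamma$ of country-specific parameters determines which exchange cycles may be used. Colley, Manlove, Paulusma and Zhang showed that maximising the number of transplants is NP-hard for most fixed $\Gamma$. We classify the approximability of this problem for every fixed $\Gamma$ in their model (no chains, and all segment limits at least 1). Let $N$ be the number of recipient-donor pairs and assume $\mathsf P\ne\mathsf{NP}$. Exactly four cases occur: the problem is solvable in polynomial time; it has a constant-factor approximation but no approximation scheme; it can be approximated within $\sqrt N$ but not within $N^{1/2-\varepsilon}$; or it cannot be approximated within $N^{1-\varepsilon}$. The case can be read off from $\Gamma$, and the last two arise only when international cycles have no length limit. The lower bounds hold even for pools in which all or, in the square-root case, almost all recipients can be transplanted. The classification extends to non-negative arc weights. It also reveals polynomial-time cases that are missing from the earlier dichotomy.

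## 1 Introduction

A patient with kidney failure may have a willing donor whose kidney is medically unsuitable for them. A *Kidney Exchange Programme* (KEP) arranges such recipient-donor pairs in cycles, so that each donor gives to the next recipient. Larger pools contain more cycles, which is why several countries have formed *international* KEPs (IKEPs).

The members of an IKEP have different logistical constraints. In the model of Mincu et al. [14], as formulated by Colley et al. [6], the countries agree on a limit $\mathtt{icl}$ for the length of international cycles. Each country $i$ also sets three limits of its own:

- $\mathtt{ncl}_i$, on the length of its national cycles;
- $\mathtt{iss}_i$, on the number of its pairs that may be consecutive on an international cycle;
- $\mathtt{isn}_i$, on the number of times that such a cycle may enter the country.

Any limit may be infinite. The cycles that respect the resulting tuple $\Gamma$ are the *$\Gamma$-cycles*. The problem Max $\Gamma$-Cycle Packing is to cover as many of the $N$ pairs as possible by disjoint $\Gamma$-cycles.

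If there are no limits, this is an assignment problem, and almost any limit makes it NP-hard. However, the limits differ greatly in how much harm they do. Table 1 illustrates this with some consequences of our results.

| $\mathtt{ncl}_1$ | $\mathtt{iss}_1$ | $\mathtt{isn}_1$ | Best polynomial-time ratio |
|---|---|---|---|
| $\infty$ | $\infty$ | $\infty$ | $1$ |
| $0$ | $1$ | $\infty$ | $1$ |
| $\infty$ | $1$ | $\infty$ | $2$ |
| $\infty$ | any | finite | $N^{1/2}$ |
| $\infty$ | finite, at least $2$ | $\infty$ | $N$ |
| finite | $\infty$ | any | $N$ |

*Table 1. Two countries, where $\mathtt{icl}=\infty$ and country 2 imposes no limits. We assume $\mathsf P\neq\mathsf{NP}$. The last three ratios are tight up to a factor $N^{\varepsilon}$, for every $\varepsilon>0$.*

### 1.1 Existing Results

For one country, Abraham et al. [1] proved NP-hardness for every finite cycle limit of at least 3, and Biró et al. [3] proved APX-completeness for the limit 3. Manthey [12] studied cycle covers with prescribed sets of cycle lengths. Mincu et al. [14] gave integer programmes for IKEPs. Colley et al. [6, Theorem 2] stated a dichotomy between polynomial-time and NP-hard sets $\Gamma$. They also designed an individually rational and incentive compatible mechanism. Their lower bounds on approximation ratios come from these two incentive requirements, and do not concern running time.

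Polynomial lower bounds are known for several related problems. Björklund et al. [4] showed that a longest directed cycle is hard to approximate within $N^{1-\varepsilon}$, by a reduction from the two disjoint paths problem [8]. Mendelzon and Wood [13] and Bagan et al. [2] studied which regular constraints make it NP-hard to find a simple path.

The closest work technically is that of Chalermsook et al. [5]. They proved hardness within $N^{1/2-\varepsilon}$ for disjoint paths in acyclic digraphs, with yes-instances in which an $N^{-\varepsilon}$ fraction of the terminal pairs can be linked. They obtained the same bound for packing the maximum number of cycles under a length limit that grows with $N$.

### 1.2 Our Focus

NP-hardness does not tell an IKEP how many transplants an efficient algorithm may have to give up. We keep $\Gamma$ fixed, as in [6], and ask:

- *For which $\Gamma$ can NP-hardness be strengthened to hardness of approximation, and how far?*
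- *Does it help to know that all, or almost all, recipients can be transplanted?*
- *What changes if transplants have weights?*

The weighted case is one of the future directions named in [6].

### 1.3 Our New Results

In Section 3 we divide all sets $\Gamma$ into four explicit classes, called *polynomial*, *constant*, *square-root* and *linear* after their best approximation ratios (Theorem 1). In the last two classes the exponent of $N$ is tight, so no fixed $\Gamma$ has an exponent other than $0$, $1/2$ or $1$. In the constant class we rule out an approximation scheme, but we determine the best constant only for one subfamily, where it is 2 (Proposition 1).

The square-root class has no counterpart for a single country. In this class, if $\mathtt{opt}$ transplants are possible, then we can find $\sqrt{\mathtt{opt}}$ transplants in polynomial time. Yet it is NP-hard to find $N^{1/2+\varepsilon}$ transplants even when $(1-\varepsilon)N$ are possible. To prove this, we strengthen the vertex-disjoint form of the result of [5] so that *all* terminal pairs can be linked in the yes-instances. In the linear class, it is NP-hard to find $N^{\varepsilon}$ transplants even when all $N$ are possible.

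Our polynomial class is slightly larger than the one in [6]; see Remark 1. We do not rely on the hardness results of that paper.

In Section 4 we show that the same four classes govern the weighted problem, except that the linear class then admits no approximation at all. Section 5 lists open problems.

## 2 Preliminaries

A *compatibility graph* is a digraph $G=(V,A)$ without loops or parallel arcs, together with a partition of $V$ into countries $V_1,\dots,V_n$. We write $N=|V|$. We allow a country to have no pairs. This does not affect approximability, since isolated vertices can be added.

Paths and cycles are directed and simple. An arc is *national* if its ends lie in the same country, and *international* otherwise. A cycle is *international* if it contains an international arc, and *national* otherwise. A *$V_i$-segment* of an international cycle is a maximal subpath inside $V_i$, and its *size* is its number of vertices. The number of $V_i$-segments equals the number of international arcs of the cycle that enter $V_i$.

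Let $\Gamma=(n,\mathtt{icl},\mathtt{ncl},\mathtt{iss},\mathtt{isn})$, where $\mathtt{icl},\mathtt{ncl}_i\in\{0,2,3,\dots\}\cup\{\infty\}$ and $\mathtt{iss}_i,\mathtt{isn}_i\in\{1,2,\dots\}\cup\{\infty\}$. If $n=1$, we set $\mathtt{icl}=0$. A *$\Gamma$-cycle* is either

- a national cycle in some $V_i$ of length at most $\mathtt{ncl}_i$, or
- an international cycle of length at most $\mathtt{icl}$ that has, for every $i$, at most $\mathtt{isn}_i$ $V_i$-segments, each of size at most $\mathtt{iss}_i$.

A *$\Gamma$-cycle packing* is a set of vertex-disjoint $\Gamma$-cycles. Its *size* is the number of vertices it covers, and $\mathtt{opt}$ denotes the maximum size. A *$\rho$-approximation* is a polynomial-time algorithm that returns a $\Gamma$-cycle packing of size at least $\mathtt{opt}/\rho$. Constants may depend on $\Gamma$.

We use the following known results, where $\alpha$ denotes the independence number.

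**(K1)** For non-negative arc weights, one can find in polynomial time a maximum-weight packing of arbitrary cycles and a maximum-weight packing of 2-cycles (see [1]), as well as a cycle of maximum mean weight [10].

**(K2)** (Petrank [15].) There are constants $B$ and $\gamma_0>0$ with the following property. Given a 3-dimensional matching instance with $q$ elements in each class and each element in at most $B$ triples, it is NP-hard to distinguish whether the largest matching has size $q$ or size at most $(1-\gamma_0)q$.

**(K3)** (Fortune et al. [8].) Given a digraph with distinct vertices $s_1,t_1,s_2,t_2$, it is NP-hard to decide whether it contains vertex-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths.

**(K4)** (Zuckerman [16].) For every $0<\delta<1/2$, it is NP-hard to distinguish $k$-vertex graphs $F$ with $\alpha(F)\ge k^{1-\delta}$ from those with $\alpha(F)\le k^{\delta}$.

**(K5)** (Linial et al. [11].) Given $k$, $t$ and $0<\rho<1$, one can construct a set $S\subseteq\{1,\dots,k\}^t$ that meets every product $A_1\times\dots\times A_t\subseteq\{1,\dots,k\}^t$ with at least $\rho k^t$ elements. The size of $S$ and the deterministic construction time are polynomial in $kt/\rho$.

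## 3 The Approximability of Maximum Cycle Packings

We call country $i$

- *free* if $\mathtt{iss}_i=\mathtt{ncl}_i=\infty$;
- *recurrent* if $\mathtt{isn}_i=\infty$ and $\mathtt{isn}_j=\infty$ for some $j\ne i$;
- *critical* if either **(C1)** $\mathtt{iss}_i=\infty$ and $\mathtt{ncl}_i<\infty$, or **(C2)** $2\le \mathtt{iss}_i<\infty$ and $i$ is recurrent.

Every $V_i$-segment is followed by a segment of another country. Hence a $\Gamma$-cycle has at most
$$m_i=\min\Big\{\mathtt{isn}_i,\ \sum_{j\neq i}\mathtt{isn}_j\Big\}$$
$V_i$-segments. This number is finite exactly when $i$ is not recurrent.

We say that $\Gamma$ is **polynomial** in the following three cases:

- **(P1)** $\mathtt{icl}=0$ and $\mathtt{ncl}_i\in\{0,2,\infty\}$ for all $i$.
- **(P2)** $\mathtt{icl}\ge2$, $\mathtt{ncl}_i\in\{0,2\}$ for all $i$, and one of the following holds:
  - $\mathtt{icl}=2$;
  - $n=2$, $\mathtt{iss}=(1,1)$ and $\mathtt{icl}=3$;
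  - $n=2$, $\mathtt{iss}=(1,1)$ and $\min\{\mathtt{isn}_1,\mathtt{isn}_2\}=1$.
- **(P3)** $\mathtt{icl}=\infty$, and every $i$ has $\mathtt{isn}_i=\infty$ and $(\mathtt{ncl}_i,\mathtt{iss}_i)\in\{(0,1),(\infty,\infty)\}$.

We say that $\Gamma$ is **linear** if $\mathtt{icl}=\infty$ and some country is critical. It is **square-root** if $\mathtt{icl}=\infty$, no country is critical, some country is free or recurrent, and $\mathtt{isn}_j<\infty$ for some $j$. These three classes are disjoint. Every remaining $\Gamma$ is **constant**.

**Theorem 1.** *Fix $\Gamma$ and $0<\varepsilon<1/3$. The following statements hold for Max $\Gamma$-Cycle Packing.*

1. *If $\Gamma$ is polynomial, the problem is solvable in polynomial time.*
2. *If $\Gamma$ is constant, there is an $O(1)$-approximation. For some $\gamma>0$ depending on $\Gamma$, it is NP-hard to distinguish $\mathtt{opt}=N$ from $\mathtt{opt}\le(1-\gamma)N$.*
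3. *If $\Gamma$ is square-root, a packing of size at least $\sqrt{\mathtt{opt}}$ can be found in polynomial time, which gives a $\sqrt N$-approximation. It is NP-hard to distinguish $\mathtt{opt}\ge(1-\varepsilon)N$ from $\mathtt{opt}\le N^{1/2+\varepsilon}$. It is also NP-hard to distinguish $\mathtt{opt}=N$ from $\mathtt{opt}\le N^{2/3+\varepsilon}$.*
4. *If $\Gamma$ is linear, there is an $(N/2)$-approximation. It is NP-hard to distinguish $\mathtt{opt}=N$ from $\mathtt{opt}\le N^{\varepsilon}$.*

We first describe the constant class explicitly.

**Lemma 1.** *If $\Gamma$ is constant, then one of the following holds.*

- **(A1)** *$\mathtt{icl}=0$ and $3\le \mathtt{ncl}_i<\infty$ for some $i$.*
- **(A2)** *$\mathtt{icl}\ge2$, all international $\Gamma$-cycles have length at most a constant $L$, and some compatibility graph has a $\Gamma$-cycle of length at least 3.*
- **(A3)** *$\mathtt{icl}=\infty$, all segment numbers are infinite, every country is free or has $\mathtt{iss}_i=1$, and some country has $\mathtt{iss}_i=1$ and $\mathtt{ncl}_i\ge2$.*

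*Proof.* If $\mathtt{icl}=0$, then (A1) holds because (P1) fails. So let $\mathtt{icl}\ge2$, and hence $n\ge2$.

Suppose that $\mathtt{icl}=\infty$ and some country is free or recurrent. As $\Gamma$ is neither linear nor square-root, no country is critical and all segment numbers are infinite. All countries are then recurrent, so each is free or has segment size 1. As (P3) fails, (A3) holds.

Otherwise, either $\mathtt{icl}<\infty$, or no country is critical, free or recurrent. In the latter case all $\mathtt{iss}_i$ and $m_i$ are finite. In both cases international $\Gamma$-cycles have bounded length.

It remains to find a $\Gamma$-cycle of length at least 3, using the failure of (P2). If some $\mathtt{ncl}_i\ge3$, take a national triangle. If not, then $\mathtt{icl}\ge3$. If now $n\ge3$ or some $\mathtt{iss}_i\ge2$, take an international triangle. In the only remaining case, $n=2$, $\mathtt{icl}\ge4$ and both segment numbers are at least 2, so we can take an alternating 4-cycle. ∎

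### 3.1 Our Algorithms

**Lemma 2.** *Max $\Gamma$-Cycle Packing is solvable in polynomial time if $\Gamma$ is polynomial, and has an $O(1)$-approximation if $\Gamma$ is constant. Both statements also hold for non-negative arc weights.*

*Proof.* In case (P1), apply (K1) to each country separately. In case (P2), every $\Gamma$-cycle has length 2, so (K1) applies after deleting the national arcs of the countries with $\mathtt{ncl}_i=0$.

In cases (P3) and (A3), let $G_0$ be obtained from $G$ by deleting the national arcs of the countries with $\mathtt{iss}_i=1$. Every cycle of $G_0$ is a $\Gamma$-cycle, and every international $\Gamma$-cycle lies in $G_0$. In case (P3) every national $\Gamma$-cycle also lies in $G_0$, so (K1) solves the problem.

Now let $\Gamma$ be constant. By (K1), we can optimise over the national cycles of the countries with $\mathtt{ncl}_i=\infty$. In case (A3) we can also optimise over the cycles of $G_0$. By Lemma 1, all other $\Gamma$-cycles have length at most a constant $K$. Pack these greedily, heaviest first. Each cycle of any packing of them meets a chosen cycle that is at least as heavy, and a chosen cycle meets at most $K$ disjoint cycles. So the greedy packing loses a factor of at most $K$. The best of these at most three packings is within a factor $K+2$ of optimal. ∎

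**Remark 1.** The polynomial cases in [6, Theorem 2] are (P1), (P2), and the two subcases of (P3) in which all countries have the same parameters. The mixed subcases of (P3), such as the second row of Table 1, are classified there as NP-hard. By Lemma 2, this cannot be correct unless $\mathsf P=\mathsf{NP}$. ⋄

Call a subgraph of $G$ *safe* if all of its cycles are $\Gamma$-cycles. The next lemma is what separates the linear class from the others.

**Lemma 3.** *If $\Gamma$ is not linear, then we can compute in polynomial time a list of subgraphs of $G$ such that every $\Gamma$-cycle lies in a safe member of the list.*

*Proof.* List $G[V_i]$ for every $i$ with $\mathtt{ncl}_i=\infty$. Also list, as a subgraph on its own, each $\Gamma$-cycle that is subject to a finite length limit. This suffices if $\mathtt{icl}<\infty$. So assume that $\mathtt{icl}=\infty$ and no country is critical.

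Call an arc *ordinary* if it is a national arc of a free country or an international arc between two recurrent countries. Call all other arcs *special*. For a set $S$ of special arcs, let $G_S$ consist of $S$ and all ordinary arcs.

Let $C$ be an international $\Gamma$-cycle, and let $S$ be its set of special arcs. An international arc of $S$ has an end in a non-recurrent country $i$, and $C$ has at most $2m_i$ international arcs with an end in $V_i$. A national arc of $S$ lies in a non-free country $i$ with $\mathtt{iss}_i\ge2$. As $i$ is not critical, $\mathtt{iss}_i$ is finite and $i$ is not recurrent. So $C$ has at most $m_i\,\mathtt{iss}_i$ arcs inside $V_i$. Hence $|S|\le\kappa$ for a constant $\kappa$. We add $G_{S'}$ to the list for every set $S'$ of at most $\kappa$ special arcs.

The graph $G_S$ contains $C$, and we claim that it is safe. If $i$ is not free, then all national arcs of $i$ in $G_S$ belong to $C$. They therefore form disjoint paths with at most $\mathtt{iss}_i$ vertices each. So every national cycle of $G_S$ lies in a free country, and every international cycle of $G_S$ respects all segment sizes.

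If $\mathtt{isn}_i<\infty$, then every international arc entering $V_i$ is special. Those in $G_S$ belong to $C$, so there are at most $\mathtt{isn}_i$ of them. Thus every cycle of $G_S$ also respects all segment numbers. ∎

We combine this lemma with the usual square-root argument for set packing (see [9]).

**Lemma 4.** *If $\Gamma$ is not linear, then a $\Gamma$-cycle packing of size at least $\sqrt{\mathtt{opt}}$ can be found in polynomial time.*

*Proof.* Compute a maximum cycle packing of each graph in the list of Lemma 3. Among those that are $\Gamma$-cycle packings, select a largest one. Its size is at least the length of a longest $\Gamma$-cycle. Delete its vertices, and repeat until no cycle is selected.

Let $x$ be the total size selected. By the first round, every $\Gamma$-cycle has length at most $x$. On termination, every $\Gamma$-cycle contains a selected vertex, so a $\Gamma$-cycle packing has at most $x$ cycles. Hence $\mathtt{opt}\le x^2$. ∎

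**Lemma 5.** *For every $\Gamma$, we can find a $\Gamma$-cycle in polynomial time if one exists. This is an $(N/2)$-approximation.*

*Proof.* For national cycles, compute a shortest cycle of each $G[V_i]$. For international cycles, compute a shortest international closed walk that respects all segment sizes and numbers. This can be done by breadth-first search from each international arc, where a state records the current vertex and one bounded counter for each finite segment limit.

We claim that this walk is a cycle. Otherwise, split it at a repeated vertex $v\in V_i$ into two closed walks. If one of them is national, then the other is a shorter valid walk. So both are international, and the two visits to $v$ lie in different segments. The split replaces these two segments by two segments of the same total size, one in each new walk. One of them has size at most $\mathtt{iss}_i$. All other segments are unchanged and no segment count increases. So again there is a shorter valid walk, a contradiction.

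It remains to compare the length of this cycle with $\mathtt{icl}$. ∎

### 3.2 The Lower Bound for the Constant Class

We use the gadget of [1], which also underlies the reductions of [6], in a form that covers all cases of Lemma 1 at once.

**Lemma 6.** *If $\Gamma$ is constant, then for some $\gamma>0$ it is NP-hard to distinguish $\mathtt{opt}=N$ from $\mathtt{opt}\le(1-\gamma)N$.*

*Proof.* A *link* is a sequence of vertices $p_0,\dots,p_{2h}$ with prescribed countries and with arcs in both directions between consecutive vertices. We require that all of its 2-cycles are $\Gamma$-cycles and that no $\Gamma$-cycle can traverse it from end to end.

We choose a $\Gamma$-cycle $Z=\langle z_1,\dots,z_r\rangle$ with $r\ge3$, and for each $j$ a link with $p_0=z_j$, as follows.

- In case (A1), $Z$ is a triangle in $V_i$, and the links lie in $V_i$ and have $h=\mathtt{ncl}_i$.
- In case (A2), $Z$ is given by Lemma 1. Each link alternates between two countries and has $h=L$.
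- In case (A3), let $\mathtt{iss}_1=1$ and $\mathtt{ncl}_1\ge2$. Then $Z$ is a 4-cycle alternating between $V_1$ and $V_2$. Each link has $h=2$, with $p_1,p_2,p_4\in V_1$ and $p_3\in V_2$. A cycle traversing it would be international and have a $V_1$-segment of size at least 2.

Take an instance from (K2). Turn its triples into $r$-tuples by repeating the third coordinate in $r-3$ new copies of the third class. This does not change the matchings.

Create one vertex for each element. For each tuple, create a copy of $Z$ with its links, and identify the far end of the $j$th link with the $j$th element of the tuple. The other vertices of the copy are *private* to the tuple. We have $N\le Kq$ for a constant $K$. A cycle of length at least 3 that uses an arc of a link must traverse the whole link. So the only $\Gamma$-cycles are the copies of $Z$ and the 2-cycles of the links.

There are exactly two ways to cover all private vertices of a tuple. If its copy of $Z$ is used, then each link is paired as $p_1p_2,\dots,p_{2h-1}p_{2h}$, which covers all $r$ elements. Otherwise each link is paired as $p_0p_1,\dots,p_{2h-2}p_{2h-1}$, which covers none of them. Hence a matching of size $q$ gives $\mathtt{opt}=N$.

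Conversely, suppose that a packing misses $d$ vertices. The tuples covered in the first way form a matching $M$. Each element of the first class is uncovered, or belongs to a tuple of $M$, or is covered through a tuple that has an uncovered private vertex. Hence $|M|\ge q-d$. In a no-instance, this gives $d\ge\gamma_0q\ge(\gamma_0/K)N$. ∎

### 3.3 The Lower Bound for the Linear Class

The next lemma lets us cover a small set of leftover vertices.

**Lemma 7.** *Let $\Gamma$ be linear or square-root. Given $G$ and $W\subseteq V$, we can construct in polynomial time a supergraph $G^+$ with $\mathtt{opt}(G^+)\le\mathtt{opt}(G)+4|W|$. Moreover, if some $\Gamma$-cycle packing of $G$ covers $V\setminus W$, then some $\Gamma$-cycle packing covers all of $G^+$.*

*Proof.* We have $\mathtt{icl}=\infty$. Also, either some $\mathtt{iss}_i\ge2$, or there are two recurrent countries and a third country with a finite segment number. In both cases there is an international $\Gamma$-cycle $\langle u,p,p'\rangle$ in which $p$ and $p'$ lie in different countries. Add the arc $(p',p)$ to it.

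Take a copy of this graph for each $v\in W$. If $u$ and $v$ lie in the same country, identify them. Otherwise, join them by a 2-cycle. In either case the new vertices can be covered both with and without $v$. Every cycle through a new vertex stays within these at most four vertices. Both claims follow. ∎

We also need a standard encoding of satisfiability by two paths, in the style of Even et al. [7]. Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_a$ and $b$ clauses. We may assume that every literal occurs.

The *skeleton* of $\varphi$ has vertices $y_0,\dots,y_a$ and $z_0,\dots,z_b$, and a vertex $v_o$ for each occurrence $o$ of a literal. Its arcs are as follows.

- There are two *red* paths from $y_{i-1}$ to $y_i$. The inner vertices of one are the occurrences of $x_i$, and those of the other are the occurrences of $\neg x_i$.
- For each occurrence $o$ in clause $j$, there are *blue* arcs $(z_{j-1},v_o)$ and $(v_o,z_j)$.

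A red $y_0$–$y_a$ path visits the false literals of an assignment. A blue $z_0$–$z_b$ path chooses one literal from each clause. So two such paths can be vertex-disjoint if and only if $\varphi$ is satisfiable.

**Lemma 8.** *If $\Gamma$ is linear, then it is NP-hard to distinguish $\mathtt{opt}=N$ from $\mathtt{opt}\le N^\varepsilon$.*

*Proof.* Let country 1 be critical. We construct a graph that consists of a core $W$ and a path $Q$ with $\ell$ new inner vertices, where $\ell$ is large and odd and $|W|$ does not depend on $\ell$. We ensure that some $\Gamma$-cycle contains $Q$ if and only if we started from a yes-instance.

*Case (C1).* Take an instance of (K3) and put all of its vertices in $V_1$. Add a vertex $x\in V_2$ with arcs $(t_2,x)$ and $(x,s_1)$. Let $Q$ lead from $t_1$ to $s_2$ inside $V_1$, with $\ell>\mathtt{ncl}_1$.

A $\Gamma$-cycle containing $Q$ is too long to be national, so it contains $x$. It therefore contains disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths. Conversely, two such paths give a $\Gamma$-cycle through $Q$ with one segment in each of the two countries.

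*Case (C2).* Let $s=\mathtt{iss}_1$, and assume that $\mathtt{isn}_1=\mathtt{isn}_2=\infty$. Put the skeleton of a formula $\varphi$ in $V_1$ and modify it as follows.

- Subdivide each red arc by one vertex of $V_2$ followed by $s-1$ vertices of $V_1$.
- Subdivide each blue arc by one vertex of $V_1$ followed by one vertex of $V_2$.
- Add a path from $y_a$ to $z_0$ whose only inner vertex is in $V_2$.
- Let $Q$ lead from $z_b$ to $y_0$, with inner vertices alternately in $V_2,V_1,\dots,V_2$.

If $\varphi$ is satisfiable, then disjoint red and blue paths close up to a cycle through $Q$. Its $V_1$-segments have size $1$, $2$ or $s$, and its $V_2$-segments have size 1. So it is a $\Gamma$-cycle.

Conversely, a $\Gamma$-cycle can never follow a red arc by a blue arc, since this creates a $V_1$-segment of size $s+1$. Follow a $\Gamma$-cycle that contains $Q$, starting at $y_0$. It must stay on red arcs until it has visited all of $y_0,\dots,y_a$, and then it moves to $z_0$. If it took another red arc, it would have to continue on red arcs to some $y_i$ with $i\ge1$, which it has already visited. So it follows blue arcs to $z_b$. Hence $\varphi$ is satisfiable.

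In both cases, choose $\ell\ge(5|W|)^{1/\varepsilon}$ of polynomial size and apply Lemma 7. A yes-instance gives $\mathtt{opt}=N$. A no-instance gives $\mathtt{opt}\le5|W|\le N^\varepsilon$. ∎

The skeleton also gives an exact threshold for part of the constant class.

**Proposition 1.** *Suppose that (A3) holds, that $\mathtt{ncl}_i\in\{0,2,\infty\}$ for all $i$, and that $\mathtt{iss}_1=1$ and $\mathtt{ncl}_1=\infty$. Then there is a 2-approximation. Unless $\mathsf P=\mathsf{NP}$, there is no $(2-\varepsilon)$-approximation for any $\varepsilon>0$.*

*Proof.* Return the larger of a maximum packing of national $\Gamma$-cycles and a maximum cycle packing of the graph $G_0$ from Lemma 2. Both can be computed by (K1), and their sizes sum to at least $\mathtt{opt}$.

For the lower bound, put the skeleton of $\varphi$ in $V_1$ and subdivide each blue arc by a vertex of $V_2$. Let $W$ be the resulting vertex set. Add a $y_a$–$y_0$ path inside $V_1$ and a $z_b$–$z_0$ path that alternates between $V_1$ and $V_2$, each with $\ell$ inner vertices, where $\ell$ is odd.

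No $\Gamma$-cycle contains both an international arc and an arc inside $V_1$. So both new paths can be covered if and only if the skeleton has disjoint red and blue paths. Thus $\mathtt{opt}\ge2\ell$ if $\varphi$ is satisfiable, and $\mathtt{opt}\le\ell+|W|$ otherwise. Take $\ell>2|W|/\varepsilon$. ∎

### 3.4 The Lower Bound for the Square-Root Class

By Lemma 3, hiding one long cycle no longer works. The hardness must come from conflicts between many long cycles. We use a network from Chalermsook et al. [5], who credit it to Chuzhoy.

Let $H$ be an undirected graph on $\{1,\dots,q\}$. The digraph $R(H)$ is the union of $q$ paths, called *wires*. Wire $w$ starts at a source $s_w$, passes through the positions
$$(w,1),\dots,(w,w-1),\ (w,w),\ (w+1,w),\dots,(q,w),$$
and ends at a sink $t_w$. A position $(a,b)$ with $a>b$ lies on wires $a$ and $b$. If $ab\in E(H)$, the two wires share one vertex there. Otherwise, each has its own vertex there.

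We draw $(a,b)$ in row $a$ and column $b$, with $s_w$ at $(w,0)$ and $t_w$ at $(q+1,w)$. Every arc then moves one step right or one step down. So $R(H)$ is acyclic, and every $s_w$–$t_w$ path has $q+2$ vertices. The wires of an independent set of $H$ are pairwise disjoint.

A path may change wires, and we must limit what it gains from this. A *linkage* is a family of vertex-disjoint paths $P_1,\dots,P_p$, where $P_j$ leads from $s_{a_j}$ to $t_{b_j}$, such that
$$a_1<\dots<a_p,\qquad b_1<\dots<b_p,\qquad b_j\le a_j\ \text{ for all } j.$$
Let $\lambda(H)$ be the maximum number of paths in a linkage of $R(H)$.

Let $F$ and $H$ be graphs on $\{1,\dots,k\}$ and $\{1,\dots,h\}$. Their *lexicographic product* $F\cdot H$ has an order-preserving copy of $H$ on each interval $J_i=\{(i-1)h+1,\dots,ih\}$. Two intervals $J_i$ and $J_j$ are completely joined if $ij\in E(F)$, and have no edges between them otherwise.

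The next lemma is a vertex-disjoint form of the product inequality in [5, Theorem 2.1]. We include a proof of the form that we need.

**Lemma 9.** $\lambda(F\cdot H)\le\alpha(F)\,\lambda(H)+k^2$.

*Proof.* For $i\ge j$, let *block* $[i,j]$ consist of the positions with row in $J_i$ and column in $J_j$ (Figure 1). A *gate* is the set of $h$ arcs that cross one side of a block. We order the arcs of a rightward gate by increasing row, and those of a downward gate by *decreasing* column.

```
sources J1 -> [1,1]
                |
                v
sources J2 -> [2,1] -> [2,2]
                |        |
                v        v
sources J3 -> [3,1] -> [3,2] -> [3,3]
                |        |        |
                v        v        v
            sinks J1  sinks J2  sinks J3
```
*Figure 1. The blocks for $k=3$. Each arrow is a gate.*

A diagonal block with its two gates is a copy of $R(H)$. An off-diagonal block $[i,j]$ is a full planar grid if $ij\in E(F)$, and we then call it *solid*. Every other off-diagonal block is crossed by each path in a straight line.

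Fix a linkage. Two of its paths are *neighbours* in a gate if they are consecutive among the paths that use this gate.

Consider a solid block. List the entering paths with the top gate first and the left gate second. List the leaving paths with the right gate first and the bottom gate second. The two lists run from the top-right corner to the bottom-left corner, along opposite halves of the boundary. Disjoint paths in a planar grid cannot cross, so the lists are identical. This gives the following facts for off-diagonal blocks. The first two are immediate if the block is not solid.

1. Two paths that share both their entering gate and their leaving gate keep their order. If they enter as neighbours, they leave as neighbours.
2. At most one pair of paths enters as neighbours and leaves through different gates.
3. A solid block is not crossed both by a left-to-right path and by a top-to-bottom path.

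Call a path *central* if it meets a diagonal block. We count central and non-central paths separately.

Suppose that a path from $s_a$ to $t_b$ meets $[i,i]$ at position $(r,c)$. Then $c\le b\le a\le r$, so $a,b\in J_i$. The path therefore crosses $[i,1],\dots,[i,i-1]$ from left to right, and crosses $[i+1,i],\dots,[k,i]$ from top to bottom. By fact 3, the indices of the diagonal blocks that are met form an independent set of $F$.

By fact 1, the paths that meet $[i,i]$ enter it in the order of their sources and leave it in the order of their sinks. If such a path enters in row $a'$ and leaves in column $b'$, then $b'\le b\le a\le a'$. So these paths induce a linkage of $R(H)$. Hence at most $\alpha(F)\lambda(H)$ paths are central.

Now let $P_j$ be non-central. At most $k$ paths are last in their source gate. If $P_j$ is not one of them, then $P_j$ and $P_{j+1}$ start as neighbours, with $P_j$ first. By fact 1, this remains true as long as they use the same gates. If it remained true up to a sink gate, we would have $b_j>b_{j+1}$, a contradiction. So the two paths enter some off-diagonal block as neighbours and leave it through different gates. By fact 2, each block accounts for at most one $j$. Hence at most $k+\binom k2\le k^2$ paths are non-central. ∎

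An independent set links only a small fraction of the terminal pairs. We overcome this by offering each pair a route in several shifted copies of the network.

**Lemma 10.** *Fix $0<\eta<1$. Consider acyclic digraphs $D$ with $q$ disjoint terminal pairs $(s^*_x,t^*_x)$ and at most $q^{2+\eta}$ vertices, in which every $s^*_x$–$t^*_x$ path has $q+4$ vertices. It is NP-hard to distinguish whether all $q$ pairs, or at most $q^\eta$ pairs, can be linked by vertex-disjoint paths.*

*Proof.* By (K5), there is an absolute constant $c\ge1$ with the following property. Whenever $k>t\ge2$, we can construct a set $S\subseteq\mathbb Z_k^t$ with $|S|\le k^c$ that meets every product set with at least $k^{t-1}$ elements. Fix an integer $t\ge(c+4)/\eta$.

Let $F$ be a $k$-vertex instance of (K4) with $\delta=1/t$. We may assume that $k>t$. Let $F^0$ be a single vertex, let $F^{j}=F\cdot F^{j-1}$, and put $q=k^t$. We identify the vertices of $F^t$ with $\mathbb Z_k^t$. Since $\lambda(F^0)=1$, Lemma 9 gives
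$$\lambda(F^t)\le\alpha(F)^t+k^2\sum_{j=0}^{t-1}\alpha(F)^j\le(t+1)\,k^2\,\alpha(F)^t. \tag{1}$$

The digraph $D$ contains a separate copy $R_\sigma$ of $R(F^t)$ for each $\sigma\in S$, and new vertices $s_x^*$ and $t_x^*$ for each $x\in\mathbb Z_k^t$. For all $x$ and $\sigma$, add an arc from $s_x^*$ to the source $s_{x+\sigma}$ of $R_\sigma$, and an arc from the sink $t_{x+\sigma}$ of $R_\sigma$ to $t_x^*$.

Then $D$ is acyclic and has at most $k^cq(q+2)+2q\le q^{2+\eta}$ vertices. An $s_x^*$–$t_x^*$ path passes through a single copy $R_\sigma$, from $s_{x+\sigma}$ to $t_{x+\sigma}$. So it has $q+4$ vertices.

Suppose that $F$ has an independent set $I$ with $|I|\ge k^{1-1/t}$. For each $x$, the product $(I-x_1)\times\dots\times(I-x_t)$ has at least $k^{t-1}$ elements, so it contains some $\sigma\in S$. Route pair $x$ along wire $x+\sigma$ of $R_\sigma$. The wires used in any one copy are distinct and belong to the independent set $I^t$ of $F^t$. Hence all $q$ paths are disjoint.

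Suppose instead that $\alpha(F)\le k^{1/t}$. Disjoint paths that link terminal pairs through the same copy form a linkage in that copy. By (1), there are at most $(t+1)k^3\le k^4$ of them. So at most $k^{c+4}\le q^\eta$ pairs can be linked in total. ∎

**Lemma 11.** *If $\Gamma$ is square-root, then it is NP-hard to distinguish $\mathtt{opt}\ge(1-\varepsilon)N$ from $\mathtt{opt}\le N^{1/2+\varepsilon}$, and to distinguish $\mathtt{opt}=N$ from $\mathtt{opt}\le N^{2/3+\varepsilon}$.*

*Proof.* Take an instance $D$ of Lemma 10 with a rational $\eta\le\varepsilon/2$. We may assume that $q$ exceeds any given constant. Let $\ell\ge q$. Obtain $D'$ from $D$ by appending to each $t_x^*$ a path of $\ell$ new vertices, called its *tail*. We join the end of this tail to $s_x^*$ by a *return path*, and assign countries as follows.

*Case 1: some country is free.* Let it be country 1. Since some segment number is finite, we can choose country 2 so that $m=\min\{\mathtt{isn}_1,\mathtt{isn}_2\}$ is finite. Put $D'$ in $V_1$. Each return path has $2m-1$ inner vertices, alternately in $V_2,V_1,\dots,V_2$. A cycle with $r$ return paths has $rm$ segments in each of the two countries, and it respects both segment sizes.

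*Case 2: no country is free.* Then there are two recurrent countries, say 1 and 2, and a third country with $m=\mathtt{isn}_3<\infty$. Split each vertex $v$ of $D'$ into an arc $(v^-,v^+)$. The vertex $v^-\in V_1$ receives the incoming arcs, and $v^+\in V_2$ receives the outgoing arcs. Each return path has $2m-1$ inner vertices, alternately in $V_3,V_1,\dots,V_3$. There are no national arcs, and a cycle with $r$ return paths has $rm$ $V_3$-segments.

As $D'$ is acyclic, every cycle contains a return path. In both cases, a cycle is a $\Gamma$-cycle exactly when $r=1$. So each $\Gamma$-cycle consists of an $s_x^*$–$t_x^*$ path together with the tail and the return path of $x$, and each such path gives a $\Gamma$-cycle. Its length is at most $2(q+4+\ell)+2m-1\le5\ell$.

Let $W$ be the set of vertices that come from $D$. Then $|W|\le2q^{2+\eta}$ and $N\ge q\ell$. In a yes-instance, some $\Gamma$-cycle packing covers $V\setminus W$. In a no-instance, $\mathtt{opt}\le5\ell q^\eta$.

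For the first claim, take $\ell=\lceil q^{1+2\eta}\rceil$. Then $|W|/N\le2q^{-\eta}\le\varepsilon$, so a yes-instance has $\mathtt{opt}\ge(1-\varepsilon)N$. Since $N\ge q^2$, a no-instance has
$$\mathtt{opt}\le10q^{1+3\eta}\le q^{1+2\varepsilon}\le N^{1/2+\varepsilon}.$$

For the second claim, take $\ell=q^2$ and apply Lemma 7 to $W$. A yes-instance now has $\mathtt{opt}=N$. Since $N\ge q^3$, a no-instance has $\mathtt{opt}\le13q^{2+\eta}\le N^{2/3+\varepsilon}$. ∎

### 3.5 Establishing Theorem 1

Part 1 follows from Lemma 2, and part 2 from Lemmas 2 and 6. Part 3 follows from Lemmas 4 and 11, because $\mathtt{opt}/\sqrt{\mathtt{opt}}\le\sqrt N$. Part 4 follows from Lemmas 5 and 8. ∎

## 4 Weighted Transplants

Suppose now that each arc has a non-negative rational weight, and that we seek a $\Gamma$-cycle packing of maximum total weight. Unit weights give the previous problem, so all of our lower bounds still apply.

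**Theorem 2.** *Fix $\Gamma$. The weighted problem is solvable in polynomial time if $\Gamma$ is polynomial, has an $O(1)$-approximation if $\Gamma$ is constant, and has a $2\sqrt N$-approximation if $\Gamma$ is square-root. If $\Gamma$ is linear, it is NP-hard to decide whether the maximum weight is positive.*

*Proof.* The first two claims are in Lemma 2. For the last claim, use the construction of Lemma 8, with weight 1 on one arc of $Q$ and weight 0 on all other arcs.

Let $\Gamma$ be square-root. Call a cycle of an optimal packing *long* if it has more than $\sqrt N$ vertices, and *short* otherwise. We compute two packings.

First, compute a maximum-weight cycle packing of each graph in the list of Lemma 3, and keep the heaviest one that is a $\Gamma$-cycle packing. It is at least as heavy as every single $\Gamma$-cycle. There are at most $\sqrt N$ long cycles, so it has at least a $1/\sqrt N$ fraction of their total weight.

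Second, repeatedly select a $\Gamma$-cycle of maximum mean weight and delete its vertices, until no $\Gamma$-cycle remains. Such a cycle is found by applying (K1) to each graph in the list and discarding the results that are not $\Gamma$-cycles.

Let $C$ be a short cycle, and let $C'$ be the first selected cycle that meets it. As $C$ was still available when $C'$ was selected, the weight of $C$ is at most $\sqrt N$ times the mean weight of $C'$. Charge it to a common vertex of $C$ and $C'$. No vertex is charged twice, so the second packing has at least a $1/\sqrt N$ fraction of the total weight of the short cycles.

The heavier of the two packings is therefore within a factor $2\sqrt N$ of optimal. ∎

This has a consequence for an individual recipient.

**Corollary 1.** *Deciding whether a given pair lies on some $\Gamma$-cycle is NP-complete if $\Gamma$ is linear, and is solvable in polynomial time otherwise.*

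*Proof.* Membership in NP is clear. For hardness, take an inner vertex of $Q$ in Lemma 8. If $\Gamma$ is not linear, give weight 1 to the arcs entering the given pair and weight 0 to all others. The algorithm of Theorem 2 returns positive weight exactly when the pair lies on a $\Gamma$-cycle. ∎

## 5 Conclusion

We have determined, for every fixed set of country-specific parameters, the exponent of the best polynomial-time approximation ratio, assuming $\mathsf P\ne\mathsf{NP}$. A finite international cycle limit always allows a constant ratio. Without one, a single finite limit set by a single country can raise the ratio from 1 to 2, to about $\sqrt N$, or to about $N$.

Three questions remain open.

First, suppose that $\Gamma$ is square-root and that *every* recipient can be transplanted. We can then find $N^{1/2}$ transplants, and it is NP-hard to find $N^{2/3+\varepsilon}$. We do not know the right exponent under this promise.

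Second, our lower bounds require the algorithm to respect $\Gamma$ exactly. How much would it gain if it could exceed the segment sizes or segment numbers by a constant factor?

Third, the classification could be extended to chains started by non-directed donors, and to the two further parameters of Mincu et al. [14].
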